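# Network Weight Estimation for Binary-Valued Observation Models with Unknown Colored Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers networks in which every agent displays one bit, obtained by thresholding a weighted sum of the previous bits plus a disturbance. Existing identifiability results for this model require white disturbances, so that all temporal dependence can be attributed to the network. Here the disturbance is a Gaussian vector autoregression with unknown correlation across time and agents, and no input is available. For every network size and every autoregressive order, we prove that almost every parameter is globally identifiable: the law of the stationary binary sequence determines the weights, the thresholds and the disturbance model. The corresponding statement for linear networks is false, even with real-valued observations. The proof separates the disturbance from the feedback by counting eigenvalues of a transition operator, and then uses asymptotics of Hermite moments and log-concavity. Finally, an estimator driven by a recursive statistic of one trajectory is shown to recover the graph and the order, and to converge at rate $t^{-1/2}$.

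## I. INTRODUCTION

When the action of one agent predicts the later action of another, the first may be influencing the second, or both may be responding to a persistent unobserved cause. Any method of network estimation has to separate these explanations. The difficulty is known as true versus spurious state dependence in econometrics [3], and as the common input problem in neuroscience [4].

Xing, He, Fang and Johansson [1], [2] studied networks whose agents exchange binary outputs, in a setting where neither inputs nor quantizers can be designed. For independent standard normal disturbances, they proved identifiability and gave a strongly consistent recursive algorithm. Both papers list more general disturbances as future work. Independence over time is essential to their approach, because it makes the observations a Markov chain whose transition probabilities reveal the weights. With colored disturbances the observations are in general not Markov, and agents can predict one another when every weight is zero.

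Methods for quantized identification usually obtain their information from designed inputs [5] or known quantizers [6]. ARMA noise is treated in [7] with the help of i.i.d. inputs. For dynamic binary choice with dependent errors, [8] uses a continuously distributed regressor, and [9] characterizes identified sets from panel data with covariates. Without feedback, the correlations of a Gaussian sequence can be recovered from its clipped version [10], and [11] studies whether the clipped sequence can be Markov. For linear autoregressions with hidden components, [12] obtains identifiability from non-Gaussian noise, whereas second moments leave several solutions. Spurious excitation by common signals in Hawkes processes is analyzed in [13]. To our knowledge, it was not known whether a stationary binary record alone can separate feedback from colored Gaussian noise, even for one agent.

This paper answers that question for autoregressive disturbances. The contributions are as follows.

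1. We define *regular* parameters and prove that distinct regular parameters, of any orders, generate distinct observation laws. Every weight matrix occurs among them up to a scalar factor, including sparse, singular and zero matrices.
2. We prove that almost every parameter is distinguished from all other parameters of the same or lower order, regular or not.
3. We give an estimator that, for almost every parameter on each graph, finds the graph and the order after finitely many steps and converges at rate $t^{-1/2}$.

The main observation is that feedback matters only while some disturbance lies in a bounded interval. As a result, feedback contributes a vanishing fraction of the eigenvalues of the transition operator, and the eigenvalues of the disturbance can be recognized among the poles of an observable generating function. Several tools in the proof are classical: poles of correlation functions as invariants [14], eigenvalue decay for analytic kernels [15], saddle point asymptotics of Hermite polynomials [16], and the use of the Prékopa–Leindler inequality to separate Gaussian sets [17].

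Section II fixes notation and Section III states the problem. Section IV presents stability and identifiability, Section V gives the estimator, and Section VI concludes. Proofs are in the Appendix.

## II. NOTATIONS

Let $\mathcal S=\{0,1\}^n$ and $\mathbb N=\{0,1,\dots\}$. The all-ones vector is $\mathbf 1$, the unit vectors are $e_j$, and the imaginary unit is $\mathrm i$. A *word* $w$ is a finite sequence in $\mathcal S$, of length $|w|$. We use multi-index notation, and $z\cdot x=\sum z_jx_j$ involves no conjugation. Inequalities between vectors are entrywise. "Almost every" refers to Lebesgue measure. The letter $C$ denotes constants that may change from line to line. Objects belonging to a second parameter $\hat\theta$ carry a hat.

For jointly Gaussian centered variables $\xi=(\xi_1,\dots,\xi_N)$, possibly complex, the Wick products ${:}\xi^\alpha{:}$ are defined by
$$\exp\Big(z\cdot\xi-\tfrac12E\{(z\cdot\xi)^2\}\Big)=\sum_{\alpha\in\mathbb N^N}\frac{z^\alpha}{\alpha!}\,{:}\xi^\alpha{:}.$$
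We use the following facts [18]. Wick products of different total degrees are orthogonal, and those of a basis of a Gaussian space span its $L^2$ space. A Wick product of nonzero variables is nonzero. Conditioning a Wick product on jointly Gaussian real variables replaces each factor by its conditional expectation.

## III. PROBLEM FORMULATION

For $n\ge1$ agents, the model of [1] is
$$Y_t=AS_{t-1}+D_t,\qquad S_{t,i}=\mathbb I_{[Y_{t,i}>c_i]},\quad 1\le i\le n. \tag{1}$$
The weight matrix $A$ and the threshold vector $c$ are unknown, and only $\{S_t\}$ is observed. With $\tau(s)=c-As$, we have $S_{t,i}=1$ exactly when $D_{t,i}>\tau_i(S_{t-1})$.

**Assumption 1.** The disturbance is the stationary solution of a stable autoregression
$$D_t=B_1D_{t-1}+\dots+B_pD_{t-p}+W_t,\qquad p\ge1. \tag{2}$$
The $W_t$ are i.i.d. $N(0,\Sigma)$, and $\Sigma$ is positive definite with unit diagonal.

The unit diagonal only fixes the scale of each $Y_{t,i}$, which cannot be observed. Write $B=(B_1,\dots,B_p)$ and $\theta=(A,c,B,\Sigma)$, and let $\Theta_p$ be the set of these parameters. It is an open subset of a Euclidean space. It is connected, because $B_l\mapsto x^lB_l$ preserves stability for $0\le x\le1$.

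A *structure* $\mathcal M=(p,\mathcal E)$ consists of an order and an edge set $\mathcal E\subset\{1,\dots,n\}^2$. Let $\Theta_{\mathcal M}$ be the set of $\theta\in\Theta_p$ with $a_{ij}=0$ outside $\mathcal E$, and let $d_{\mathcal M}$ be its dimension. The aim is to recover the structure and the parameter from one trajectory.

**Remark 1.** The linear version of this problem has no unique solution. If $Y_t=aY_{t-1}+D_t$ and $D_t=bD_{t-1}+W_t$ with $|a|,|b|<1$, then
$$Y_t=(a+b)Y_{t-1}-abY_{t-2}+W_t.$$
So the weight $a$ and the disturbance coefficient $b$ can be exchanged without changing the law of $\{Y_t\}$. Quantizing the measurements cannot remove this ambiguity. We will see that quantizing the feedback does.

## IV. THE MODEL AND THE IDENTIFIABILITY

### A. STOCHASTIC STABILITY

Let $\mathcal F_t=\sigma(D_u:u\le t)$.

**Theorem 1.** Under Assumption 1, (1) has an a.s. unique solution indexed by $t\in\mathbb Z$. It is stationary, ergodic and adapted to $\{\mathcal F_t\}$, and every trajectory started at time $0$ agrees with it after an a.s. finite time. Its law $P_\theta$ has the following properties.

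(i) There is $\varrho<1$ such that $|\mathrm{Cov}(f,f')|\le C\varrho^T$ whenever $|f|,|f'|\le1$, $f$ is a function of $\{S_t\}_{t\le0}$, and $f'$ is a function of $\{S_t\}_{t\ge T}$.

(ii) The probability $P_\theta(w)$ of each word is real analytic on $\Theta_p$.

To obtain a Markov chain, we extend the observations by the disturbance. Put $N=np$ and
$$X_t=(D_t^T,\dots,D_{t-p+1}^T)^T,\qquad \tilde S_m=(S_{(m-1)p},X_{mp}).$$
Then $\{\tilde S_m\}$ is Markov with respect to $\{\mathcal F_{mp}\}$, and $\tilde S_m$ determines $S_{(m-1)p},\dots,S_{mp}$. Let $\gamma$ be the density of $X_0$, and let $\mathcal H$ be the complex $L^2$ space on $\mathcal S\times\mathbb R^N$ for counting measure times $\gamma$. The transition operator on $\mathcal H$ is
$$(\mathcal L\phi)(s,x)=E\{\phi(\tilde S_1)\mid\tilde S_0=(s,x)\}.$$
The subspace $\mathcal H_0$ of functions of $x$ alone is invariant, and $\mathcal L$ acts on it as $(K\phi)(x)=E\{\phi(X_p)\mid X_0=x\}$. Let $\mathcal L'$ be the induced operator on $\mathcal H/\mathcal H_0$.

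The eigenvalues $\lambda_1,\dots,\lambda_N$ of the companion matrix of (2) are called the *roots*. When they are distinct and nonzero, choose left eigenvectors $\ell_j$, real for real roots and conjugate for conjugate roots. Let $b_j\in\mathbb C^n$ be the first block of $\ell_j$. The *modes* $\xi_{t,j}=\ell_j\cdot X_t$ satisfy
$$\xi_{t,j}=\lambda_j\xi_{t-1,j}+b_j\cdot W_t. \tag{3}$$
Define $H_\alpha={:}\xi_0^\alpha{:}$ for $\alpha\in\mathbb N^N$.

**Lemma 1.** The operator $\mathcal L$ is Hilbert–Schmidt. Its nonzero eigenvalues, counted with algebraic multiplicity, are those of $K$ together with those of $\mathcal L'$.

(i) If the roots are distinct and nonzero, the eigenvalues of $K$ are $\lambda^{p\alpha}$, $\alpha\in\mathbb N^N$, with eigenfunctions $H_\alpha$.

(ii) The operator $\mathcal L'$ has spectral radius less than one, and it vanishes if $A=0$. As $r\to\infty$, it has $o(r^N)$ eigenvalues of modulus at least $e^{-r}$.

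By contrast, the number of eigenvalues in (i) of modulus at least $e^{-r}$ is of exact order $r^N$.

### B. IDENTIFIABILITY

Put $\kappa_j=\Sigma b_j$, with entries $\kappa_{ji}$, and
$$G_{jl}=E\{\xi_{0,j}\xi_{0,l}\}=\frac{\kappa_j^T\Sigma^{-1}\kappa_l}{1-\lambda_j\lambda_l}. \tag{4}$$
Let $Z^0=X_{-1}$, and $Z^i=(D_{0,i},X_{-1})$ for $1\le i\le n$. Define
$$\zeta^0_j=\lambda_j\xi_{-1,j},\qquad \zeta^i_j=\lambda_j\xi_{-1,j}+\kappa_{ji}W_{0,i}.$$
These are the conditional expectations of $\xi_{0,j}$ given $\mathcal F_{-1}$, and given $\mathcal F_{-1}$ and $D_{0,i}$. Each $\zeta_j^i$ is a linear form in $Z^i$. The second moments $G^i_{jl}=E\{\zeta^i_j\zeta^i_l\}$ are
$$G^0_{jl}=\lambda_j\lambda_lG_{jl},\qquad G^i_{jl}=G^0_{jl}+\kappa_{ji}\kappa_{li}. \tag{5}$$

**Definition 1.** The disturbance model $(B,\Sigma)$ is *admissible* if the following hold.

- (D1) The roots are nonzero, and $\lambda^\alpha\ne1$ for every nonzero $\alpha\in\mathbb Z^N$.
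- (D2) If $n\ge2$, all $\kappa_{ji}$, $G_{jl}$ and $G^i_{jj}$ are nonzero. Moreover, for all $j$ and $0\le i\le n$, every entry of $Z^i$ has a nonzero coefficient in $\mathrm{Re}\big(\zeta^i_j/(G^i_{jj})^{1/2}\big)$.

Let $g=\mathbb I_{[S_0=\mathbf 1]}$, viewed as an element of $\mathcal H$. For a bounded function $f$ of $\{S_t\}_{t\le0}$, set
$$\Psi_f(z)=\sum_{m\ge0}z^mE\{f\,\mathbb I_{[S_{mp}=\mathbf 1]}\}=E\big\{f\cdot((I-z\mathcal L)^{-1}g)(\tilde S_0)\big\}. \tag{6}$$
This function is determined by $P_\theta$. It extends meromorphically to $\mathbb C$ because $\mathcal L$ is compact.

**Definition 2.** A parameter $\theta$ is *regular* if its disturbance model is admissible and the following hold.

- (R1) For every $\alpha\in\mathbb N^N$, $\lambda^{p\alpha}$ is an algebraically simple eigenvalue of $\mathcal L$, and its reciprocal is a pole of $\Psi_g$.
- (R2) No mode $\xi_{0,j}$ vanishes at $D_0=\dots=D_{-p+1}=\tau(\mathbf 1)$.

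Regularity places no restriction on the graph, the signs or the proportions of the weights.

**Theorem 2.** Almost every $(B,\Sigma)$ is admissible. For every admissible $(B,\Sigma)$ and every $A$, the parameter $(\varepsilon A,c,B,\Sigma)$ is regular for almost every $(\varepsilon,c)\in\mathbb R^{1+n}$. Consequently, for each structure $\mathcal M$, almost every point of $\Theta_{\mathcal M}$ is regular.

The main result is the following.

**Theorem 3.** Suppose that Assumption 1 holds.

(i) If $\theta\in\Theta_p$ and $\hat\theta\in\Theta_{\hat p}$ are regular and $P_\theta=P_{\hat\theta}$, then $p=\hat p$ and $\theta=\hat\theta$.

(ii) For each structure $\mathcal M$ and almost every $\theta\in\Theta_{\mathcal M}$, no other parameter in any structure of dimension at most $d_{\mathcal M}$ has the law $P_\theta$. In particular, almost every $\theta\in\Theta_p$ is the only parameter in $\Theta_1\cup\dots\cup\Theta_p$ with its law.

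Part (i) follows from three lemmas. The first uses Lemma 1 to recover the roots. It also recovers correlations between the observations and Hermite polynomials of the unobserved disturbance, up to one unknown factor for each polynomial.

**Lemma 2.** Under the hypotheses of Theorem 3(i), $p=\hat p$, and the roots can be labeled so that $\hat\lambda=\lambda$. For each $\alpha\in\mathbb N^N$ there is $t_\alpha\neq0$ such that
$$E\{fH_\alpha\}=t_\alpha\hat E\{f\hat H_\alpha\} \tag{7}$$
for all bounded functions $f$ of $\{S_t\}_{t\le0}$.

The factors $t_\alpha$ cancel in ratios. Letting the degree tend to infinity then gives the rest of the disturbance model.

**Lemma 3.** Under the hypotheses of Theorem 3(i), $(B,\Sigma)=(\hat B,\hat\Sigma)$.

The last step plays the role of the strict concavity used in [1], and it needs no genericity.

**Lemma 4.** If two parameters in $\Theta_p$ have the same $(B,\Sigma)$ and the same observation law, then they have the same $(A,c)$.

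## V. THE IDENTIFICATION ALGORITHM

### A. THE OBJECTIVE FUNCTION AND ITS PROPERTY

Define the vector $\pi(\theta)=(2^{-n|w|}P_\theta(w))_w$, indexed by nonempty words. Words of length $l$ contribute at most $4^{-nl}$ to its squared $\ell^2$ norm, so $\pi$ is continuous into $\ell^2$. For the true parameter $\theta^*$, the objective function is
$$J(\theta)=\|\pi(\theta)-\pi(\theta^*)\|.$$

**Theorem 4.** For each structure $\mathcal M^*$ and almost every $\theta^*\in\Theta_{\mathcal M^*}$, the point $\theta^*$ is the only zero of $J$ in the structures of dimension at most $d_{\mathcal M^*}$. Moreover, $\|\theta-\theta^*\|\le CJ(\theta)$ for $\theta\in\Theta_{\mathcal M^*}$ near $\theta^*$.

### B. THE ESTIMATION ALGORITHM

**Assumption 2.** A finite list of structures is given, with a compact set $\mathcal K_{\mathcal M}\subset\Theta_{\mathcal M}$ for each. The list contains $\mathcal M^*$, and $\theta^*\in\mathcal K_{\mathcal M^*}$.

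For example, the list may contain all graphs and all orders up to a bound. Let $\psi_t(w)=2^{-n|w|}$ if the record $S_1,\dots,S_t$ ends with $w$, and $\psi_t(w)=0$ otherwise. Starting from $\pi_0=0$, update
$$\pi_t=\pi_{t-1}+\tfrac1t(\psi_t-\pi_{t-1}). \tag{8}$$
Let $\mathcal M_t$ be a listed structure of least dimension satisfying
$$\min_{\theta\in\mathcal K_{\mathcal M}}\|\pi(\theta)-\pi_t\|\le t^{-1/5}, \tag{9}$$
or any listed structure if none does. Let $\theta_t$ be a measurably chosen minimizer in (9) for $\mathcal M_t$.

**Theorem 5.** Under Assumptions 1 and 2, the following hold for almost every $\theta^*$ and any initial output. Almost surely, $\mathcal M_t=\mathcal M^*$ for all large $t$ and $\theta_t\to\theta^*$. Furthermore, $\|\theta_t-\theta^*\|=O_P(t^{-1/2})$.

**Remark 2.** The statistic (8) is recursive, but its support grows with $t$, and (9) is a nonconvex problem. Theorem 5 shows that the parametric rate is attainable. It makes no claim of computational efficiency.

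## VI. CONCLUSION

For almost every parameter, a single binary trajectory separates network influence from Gaussian autoregressive disturbances of unknown spatial and temporal correlation, without any input. The results are generic. They do not decide identifiability on the exceptional set, which contains special families such as diagonal $B_l$ when $n\ge2$. Nor do they exclude a nonregular parameter of a larger structure with the same law. These cases remain open, as do moving-average disturbances and the design of efficient algorithms.

## APPENDIX

***Proof of Lemma 1:***

The pair $(X_0,X_p)$ has a nondegenerate Gaussian density $\gamma_2$, so its canonical correlations are less than one. Multiplication by $\gamma^{1/2}$ turns $K$ into the operator on $L^2(dx)$ with kernel
$$k(x,y)=\gamma_2(x,y)/\sqrt{\gamma(x)\gamma(y)}.$$
In canonical coordinates, a pair with correlation $\rho$ contributes
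$$\frac{x^2-2\rho xy+y^2}{2(1-\rho^2)}-\frac{x^2+y^2}{4}$$
to $-\log k$, and this form is positive definite. Thus $k$ has Gaussian decay, and $K$ is Hilbert–Schmidt.

Let $\sigma(s,x)$ be the value of $S_0$ when $\tilde S_0=(s,x)$. The operator $\mathcal L$ applies $K$ to each $\phi(s,\cdot)$ and then applies the bounded map $\phi\mapsto\phi(\sigma(s,x),x)$. Hence $\mathcal L$ is Hilbert–Schmidt. The statement on multiplicities follows from its block triangular form.

The operator $K$ preserves the mutually orthogonal spaces of Wick polynomials of each degree. By (3), $KH_\alpha=\lambda^{p\alpha}H_\alpha$. This proves (i).

For (ii), put $\bar\tau=\max_{i,s}|\tau_i(s)|$. Let $\mathcal B$ be the set of values of $X_0$ such that $|D_{-p+1,i}|\le\bar\tau$ for some $i$. Outside $\mathcal B$, the output $S_{-p+1}$ does not depend on $S_{-p}$, so $\sigma(s,x)$ does not depend on $s$. Therefore $\mathcal L-\mathbb I_{\mathcal B}\mathcal L$ maps into $\mathcal H_0$, and $\mathbb I_{\mathcal B}\mathcal L$ also induces $\mathcal L'$. If $A=0$, then $\mathcal L$ itself maps into $\mathcal H_0$, and $\mathcal L'=0$.

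The compact contraction $K$ preserves the norm only of constants, and $P\{X_0\in\mathcal B\}<1$. Hence $\|\mathbb I_{\mathcal B}K\|<1$. Iterating the pointwise bound
$$\max_s|(\mathbb I_{\mathcal B}\mathcal L\phi)(s,\cdot)|\le\mathbb I_{\mathcal B}K\max_s|\phi(s,\cdot)|$$
shows that $\mathcal L'$ has spectral radius less than one.

To count eigenvalues, write
$$k(x,y)=k_1(x)k_2(y)\prod_{l=1}^Ne^{x_l(Ry)_l},$$
where $k_1,k_2$ are bounded and $R$ is a matrix. For a suitable $C$ and large $r$, restricting the kernel to $\|x\|,\|y\|\le C\sqrt r$ changes it by at most $e^{-r}$ in Hilbert–Schmidt norm. Split $\mathcal B$ into $n$ disjoint sets, on each of which one fixed coordinate of $x$ is bounded by $\bar\tau$. On each restricted piece, all exponents $x_l(Ry)_l$ have modulus at most $C_1r$, and one has modulus at most $C_1\sqrt r$.

On $|t|\le T$, the Taylor remainder of $e^t$ after $m$ terms is at most $e^T(eT/m)^m$. Keep $\lceil C_2r/\log r\rceil$ terms in the factor with the small exponent, and $\lceil C_2r\rceil$ terms in the others. For large $C_2$ and $r$, each remainder is at most $e^{C_1r-C_2r/3}$, while each factor is at most $e^{C_1r}$. Taking $C_2$ large enough, we find that $\mathbb I_{\mathcal B}K$ is within $2e^{-r}$ of an operator of rank $O(r^N/\log r)$.

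The same holds, up to constants, for $\mathbb I_{\mathcal B}\mathcal L$ and for its compression $\mathcal L'$. So the singular values $s_m$ of $\mathcal L'$ satisfy $m^{-1/N}\log s_m\to-\infty$. Order the eigenvalues $\lambda'_m$ of $\mathcal L'$ by decreasing modulus. Weyl's inequality [19] gives $|\lambda'_m|^m\le s_1\cdots s_m$. Hence $m^{-1/N}\log|\lambda'_m|\to-\infty$, which is the stated count. $\square$

***Proof of Theorem 1:***

By ergodicity of $\{D_t\}$, the event $D_t>\bar\tau\mathbf 1$ occurs at arbitrarily large positive and negative times. It forces $S_t=\mathbf 1$, whatever $S_{t-1}$ is. Running (1) from the latest such time, as in coupling from the past [20], gives the unique solution as a causal, shift-equivariant function of $\{D_t\}$. This proves the opening assertions.

The operator $K$ is a strict contraction on functions of mean zero. So by Lemma 1, the eigenvalue $1$ of $\mathcal L$ is simple and all others have smaller modulus. Hence $\mathcal L^m$ converges geometrically in norm to the projection $\Pi\phi=E\{\phi(\tilde S_0)\}$. For $m=\lfloor T/p\rfloor$, we have $E\{f'\mid\mathcal F_{mp}\}=\phi(\tilde S_m)$ with $|\phi|\le1$. This gives (i).

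For (ii), replace $X_0$ by $u=(Y_0-c,\dots,Y_{-p+1}-c)$. For fixed $s=S_{-p}$, this is a bijection of $\mathbb R^N$ that preserves Lebesgue measure. On each orthant its inverse $x_\theta(s,u)$ is a translation that is linear in $(A,c)$. Thus $\mathcal L$ is unitarily equivalent to the operator with kernel
$$\mathbb I_{[s'=S_0(u)]}\,k\big(x_\theta(s,u),x_\theta(s',u')\big) \tag{10}$$
on a fixed Lebesgue $L^2$ space. Here $S_0(u)$ depends only on the signs of $u$. In a complex neighborhood of any real parameter, (10) is holomorphic in $\theta$ and has a uniform Gaussian bound. So the operator is analytic in Hilbert–Schmidt norm, and its spectral projection $\Pi$ is analytic as well.

Every word probability has the form $\mathrm{tr}(\Pi I_0\mathcal LI_1\cdots\mathcal LI_m)$, where the $I_l$ are multiplications by indicators. In the new coordinates these indicators do not depend on $\theta$, which proves (ii). $\square$

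***Proof of Theorem 2:***

*Admissibility.* Outside a proper algebraic set, the roots are distinct and nonzero. The eigenvector equations then give $b_j\ne0$ and
$$\sum_{l=1}^p\lambda_j^{p-l}\,b_j^TB_l=\lambda_j^p\,b_j^T,\qquad 1\le j\le N. \tag{11}$$
The vectors $(\lambda_j^{p-1}b_j,\dots,b_j)$ are eigenvectors of the companion matrix of $(B_1^T,\dots,B_p^T)$ for distinct eigenvalues, so they are independent. Thus (11) determines $B$ as a rational function of $(\lambda_j,b_j)_{j\le N}$. Conversely, generic complex pairs $(\lambda_j,b_j)$ define a complex $B$ by (11).

Up to scaling each $b_j$, these pairs form an irreducible variety of dimension $n^2p$, which is the dimension of $B$. So a proper subvariety of the space of $(\lambda,b,\Sigma)$ maps into a proper algebraic set of $(B,\Sigma)$, whose real points are null. This handles the countably many conditions in (D1), and the nonvanishing of $\kappa_{ji}$, $G_{jl}$ and $G^i_{jj}$.

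Now let $n\ge2$, and fix $i$ and an entry of $Z^i$. Let $y_j$ be its coefficient in $\zeta_j^i$, and put $R_j=y_j^2/G^i_{jj}$. We exhibit a model in which some but not all $R_j$ vanish. Take diagonal $B_l$ with distinct nonzero real roots, so that each mode belongs to one agent.

- Take $\Sigma=I$. Then $\zeta_j^i=\xi_{0,j}$ for modes of agent $i$, and $\zeta_j^i=\lambda_j\xi_{-1,j}$ for all other modes. Every entry of $Z^i$ other than $D_{-p,i}$ occurs in some of these forms but not in all.
- For the entry $D_{-p,i}$, take $\Sigma_{ii'}\ne0$ for some $i'\ne i$. Its coefficient is zero for modes of agent $i$, and is $-\kappa_{ji}(B_p)_{ii}\ne0$ for modes of agent $i'$.

By symmetry under relabeling the roots, none of the rational functions $R_j$ and $R_j-R_l$, $j\ne l$, vanishes identically. So almost everywhere the $R_j$ are distinct and nonzero. For a real root this gives $R_j>0$. For a nonreal root it gives $R_j\ne\overline{R_j}$. In both cases $\mathrm{Re}\sqrt{R_j}\ne0$, which proves (D2).

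*Regularity.* Fix an admissible $(B,\Sigma)$ and any $A$. The blocks of $\ell_j$ sum to
$$(1-\lambda_j)^{-1}\Big(I-\sum_lB_l\Big)^Tb_j\ne0.$$
So (R2) excludes only finitely many hyperplanes in $(\varepsilon,c)$.

Let $\delta(z)=\det_2(I-z\mathcal L)$ be the Carleman determinant. The order of its zero at $z$ is the algebraic multiplicity of the eigenvalue $1/z$. Both $\delta(z)$ and $\delta(z)(I-z\mathcal L)^{-1}$ are entire in $z$ and in the Hilbert–Schmidt operator $\mathcal L$ [19]. Condition (R1) for a given $\alpha$ says that
$$\delta'(z)\cdot(\delta\Psi_g)(z)\ne0\quad\text{at }z=\lambda^{-p\alpha}.$$
By (10), this expression is analytic in $(\varepsilon,c)$. It therefore suffices to verify the condition at $\varepsilon=0$ for some $c$.

At $\varepsilon=0$, the eigenvalue is simple by Lemma 1 and (D1), and $g=\mathbb I_{[D_0>c]}$. Let $\xi_j^*$ be the linear forms in $X_0$ with $E\{\xi_j^*\xi_{0,l}\}=\mathbb I_{[j=l]}$, and put $H^*_\alpha={:}(\xi^*)^\alpha{:}/\alpha!$. The coefficient of $(1-z\lambda^{p\alpha})^{-1}$ in $\Psi_g$ is
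$$E\{gH_\alpha\}\,E\{gH_\alpha^*\}. \tag{12}$$
We have $E\{\xi_{0,j}D_0\}\ne0$, since otherwise $E\{\xi_{0,j}D_{-l}\}=\lambda_j^lE\{\xi_{0,j}D_0\}$ would make $\xi_{0,j}$ orthogonal to $X_0$. Also $E\{\xi_j^*D_0\}\ne0$, since this is the first block of a right eigenvector of the companion matrix for a nonzero root.

Thus $E\{H_\alpha\mid D_0\}$ and $E\{H_\alpha^*\mid D_0\}$ are nonzero polynomials in $D_0$. Applying $\partial_{c_1}\cdots\partial_{c_n}$ shows that neither analytic factor of (12) vanishes identically in $c$. Hence (R1) holds almost everywhere for each $\alpha$, and so for all $\alpha$ at once.

The regular set is Borel. The last assertion follows from Fubini's theorem, with polar coordinates for $A$. $\square$

***Proof of Lemma 2:***

By (R1) and Lemma 1, the number of poles of $\Psi_g$ in $|z|\le e^r$ is of exact order $r^N$. Since $\Psi_g=\hat\Psi_g$, we get $N=\hat N$ and $p=\hat p$.

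Call $\alpha\in\mathbb N^N$ *good* if $\lambda^{p\alpha}=\hat\lambda^{p\beta}$ for some $\beta\in\mathbb N^N$. The numbers $\lambda^{p\alpha}$ are distinct, and each is an eigenvalue of $\hat{\mathcal L}$. If $\alpha$ is not good, then $\lambda^{p\alpha}$ is an eigenvalue of $\hat{\mathcal L}'$. By Lemma 1, all but $o(r^N)$ of the indices in $[0,r]^N$ are good.

Hence there is an $\alpha$ such that $\alpha,\alpha+e_1,\dots,\alpha+e_N$ are all good. Taking quotients gives an integer matrix $U$ with $\lambda^{p\alpha}=\hat\lambda^{pU\alpha}$ for every $\alpha$. By (D1), $U\alpha\ge0$ for every good $\alpha$. A negative entry of $U$ would make this fail on an open cone, which contains a positive fraction of all indices. So $U\ge0$.

Exchanging the two models and using (D1) shows that $U^{-1}$ is also a nonnegative integer matrix. Thus $U$ is a permutation matrix, and we relabel so that $\hat\lambda_j^p=\lambda_j^p$.

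By simplicity, the spectral projection of $g$ for the eigenvalue $\lambda^{p\alpha}$ is $\chi_\alpha H_\alpha$ for a scalar $\chi_\alpha$. From (6),
$$\lim_{z\to\lambda^{-p\alpha}}(1-z\lambda^{p\alpha})\Psi_f(z)=\chi_\alpha E\{fH_\alpha\}.$$
For $f=g$ this is nonzero by (R1). The same formula holds for $\hat\theta$, which gives (7) with $t_\alpha=\hat\chi_\alpha/\chi_\alpha$.

Finally, (3) and stationarity give
$$\lambda_j=E\{\mathbb I_{[S_{-1}=\mathbf 1]}H_{e_j}\}\big/E\{gH_{e_j}\}.$$
By (7), $\hat\lambda_j=\lambda_j$. $\square$

***An asymptotic formula for Hermite moments:***

Let $n\ge2$ and let the disturbance model be admissible. Define
$$f^0=\mathbb I_{[S_{-1}=\dots=S_{-p-1}=\mathbf 1]},\qquad f^i=f^0S_{0,i},\qquad M^i(\alpha)=E\{f^iH_\alpha\}.$$
Fix $0\le i\le n$ and write $Z=Z^i$, $\zeta=\zeta^i$. Let $m$ be the dimension of $Z$, which is $N$ for $i=0$ and $N+1$ otherwise. Then
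$$f^i=\mathbb I_{[S_{-p-1}=\mathbf 1]}\,\mathbb I_{[Z>v]},$$
where $v$ consists of the corresponding entries of $\tau(\mathbf 1)$.

Fix a root $\lambda_j$. Let $\mathcal I=\{j\}$ if it is real, and $\mathcal I=\{j,\bar j\}$ otherwise, where $\bar j$ labels the conjugate root. Choose $\rho_j^2=G^i_{jj}$ and $\rho_{\bar j}=\overline{\rho_j}$, and put $\eta_l=\zeta_l/\rho_l$ for $l\in\mathcal I$. For $z\in\mathbb C^{\mathcal I}$, define $y(z)\in\mathbb C^m$, $\mu(z)\in\mathbb C^N$ and $V(z)$ by
$$z\cdot\eta=y(z)\cdot Z,\qquad \mu_l(z)=E\{\zeta_l\,(z\cdot\eta)\},\qquad V(z)=E\{(z\cdot\eta)^2\}.$$
Thus $V(z)=z_j^2$ in the real case, and $V(z)=z_j^2+2E\{|\eta_j|^2\}z_jz_{\bar j}+z_{\bar j}^2$ otherwise.

For $h\in(0,\infty)^{\mathcal I}$, let $u=u(h)$ be the positive solution of
$$\tfrac12u_l\,\partial_lV(u)=h_l,\qquad l\in\mathcal I. \tag{13}$$
The function $x\mapsto V(e^x)/2-h\cdot x$ is coercive and has positive definite Hessian. So $u$ exists, is unique and is analytic in $h$. It is homogeneous of degree $1/2$. Put $\mu=\mu(u)$ and $\omega=y(u)\cdot v$, and note that $\mu_j=\rho_jh_j/u_j\ne0$.

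Call $h$ *balanced* if it is a multiple of $\mathbf 1$. An integer vector $h$ is regarded as an element of $\mathbb N^N$ supported on $\mathcal I$.

**Lemma 5.** There is an open cone containing $\mathbf 1$ with the following property. For each integer $h$ in the cone and each $\nu\in\mathbb N^N$, as $k\to\infty$ through multiples of $4$,
$$M^i(kh+\nu)=\frac{\Gamma_k\,k^{|\nu|/2}}{\prod_{r=1}^m y_r(u)}\Big[\mu^\nu\cos\Big(\sqrt k\,\omega+\frac\pi2(m-|\nu|)\Big)+o\big(e^{\sqrt k|\mathrm{Im}\,\omega|}\big)\Big]. \tag{14}$$
Here $\Gamma_k\ne0$ does not depend on $\nu$. If $h$ is balanced, then $\omega$ is real and $\Gamma_k>0$.

*Proof.* Conditioning replaces $\xi_0$ by $\zeta$ in $M^i$. Hence $M^i(kh+\nu)$ is $\rho^{kh}(kh)!$ times the coefficient of $z^{kh}$ in
$$\Lambda(z)=e^{V(z)/2}\,E\big\{f^ie^{\mathrm iz\cdot\eta}\,P_\nu(\zeta-\mathrm i\mu(z))\big\},$$
where $P_\nu(\zeta)={:}\zeta^\nu{:}$ is a polynomial with leading term $\zeta^\nu$. Taking absolute values inside the expectation gives, for all $z$,
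$$|\Lambda(z)|\le C(1+\|z\|)^{|\nu|}\exp\Big(\tfrac12E\{(\mathrm{Re}(z\cdot\eta))^2\}\Big). \tag{15}$$

We need a sharper formula near the directions $\pm\mathbf 1$. Let $q$ be the subprobability density of $Z$ on the event $\{S_{-p-1}=\mathbf 1\}$. Given $\mathcal F_{-p-1}$, the vector $Z$ is Gaussian with a fixed nonsingular covariance. So $q$ is a mixture of translates of one Gaussian density, and it is bounded by the density of $Z$. Therefore $q$ is entire, is positive on $\mathbb R^m$, and satisfies
$$|q(x+\mathrm ix')|\le C\exp(-\|x\|^2/C+C\|x'\|^2).$$

In an integral against $q$ over $\{Z>v\}$, Cauchy's theorem thus allows each ray $v_r+[0,\infty)$ to be rotated about $v_r$ by a small fixed angle $\pm\delta$. By (D2), all $y_r(\mathbf 1)$ are real and nonzero. For $z$ in a narrow complex cone about $\pm\mathbf 1$, each $y_r(z)$ therefore has modulus comparable to $\|z\|$ and argument within $\delta/2$ of $0$ or $\pi$.

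Rotate the $r$-th ray by the angle $\delta\,\mathrm{sign}(\mathrm{Re}\,y_r(z))$. Along it, $e^{\mathrm iy_r(z)(Z_r-v_r)}$ decays at a rate comparable to $\|z\|$ and has integral $\mathrm i/y_r(z)$. Expanding the other factors at $v$ gives, uniformly in the two cones as $\|z\|\to\infty$,
$$\Lambda(z)=e^{V(z)/2+\mathrm iy(z)\cdot v}\,\frac{\mathrm i^{m-|\nu|}q(v)}{\prod_ry_r(z)}\Big[\mu(z)^\nu+O(\|z\|^{|\nu|-1})\Big]. \tag{16}$$

Extract the coefficient by integrating over the torus $z_l=\sqrt k\,u_le^{\mathrm i\vartheta_l}$. Suppose first that $h$ is balanced, so that $u$ is a multiple of $\mathbf 1$. We claim that the exponent in (15) attains its maximum $kV(u)/2$ only at $z=\pm\sqrt k\,u$. For a real root this is clear. For a nonreal root,
$$\mathrm{Re}(z\cdot\eta)=\mathrm{Re}\big((z_j+\overline{z_{\bar j}})\eta_j\big).$$
Since $E\{\eta_j^2\}=1$, the real and imaginary parts of $\eta_j$ are uncorrelated, and the real part has the strictly larger variance. So the maximum requires $z_j+\overline{z_{\bar j}}=\pm2\sqrt k\,u_j$, which proves the claim.

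Outside small fixed neighborhoods of $\vartheta=0$ and $\vartheta=\pi\mathbf 1$, we thus have $|\Lambda|\le e^{k(V(u)/2-\epsilon)}$ for some $\epsilon>0$ and all large $k$. By continuity, such a bound persists for $h$ in a narrow cone about $\mathbf 1$. This part of the torus is negligible.

Near $\vartheta=0$, use (16) and put $\vartheta=x/\sqrt k$. By (13),
$$\tfrac12V(z)-\mathrm ikh\cdot\vartheta+\mathrm iy(z)\cdot v=\tfrac k2V(u)+\mathrm i\sqrt k\,\omega-\tfrac12x^T\mathsf Hx-x\cdot\beta+o(1).$$
Here $\mathsf H$ is the positive definite Hessian of $V(e^x)/2$ at $x=\log u$, and $\beta_l$ is the value of $u_l\eta_l$ at $Z=v$. After the first two terms are removed, the real part of the exponent is at most $-\|x\|^2/C+C\|x\|$ throughout the neighborhood. So dominated convergence applies, and it produces the factor
$$\int e^{-x^T\mathsf Hx/2-x\cdot\beta}\,dx=(2\pi)^{|\mathcal I|/2}(\det\mathsf H)^{-1/2}e^{\beta^T\mathsf H^{-1}\beta/2}\ne0. \tag{17}$$

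The neighborhood of $\pi\mathbf 1$ gives the same contribution, with $\mathrm i^{m-|\nu|}e^{\mathrm i\sqrt k\omega}$ replaced by its reciprocal. Their sum is (14), where $\Gamma_k$ is a positive multiple of $\rho^{kh}$ times (17).

For balanced $h$, we have $\rho^{kh}>0$ and $\omega$ is real. The factor (17) is then positive: either $\beta$ is real, or $\beta_{\bar j}=\overline{\beta_j}$ and $\mathsf H$ is invariant under exchanging the two indices. $\square$

***Proof of Lemma 3:***

For $n=1$, the roots determine $B$, and $\Sigma=1$. Let $n\ge2$. We restore the superscript $i$ on the quantities in Lemma 5.

*Step 1: second moments.* Fix $i\ge1$ and $j,l$. By (7),
$$M^i(\alpha)\hat M^0(\alpha)=M^0(\alpha)\hat M^i(\alpha)\quad\text{for all }\alpha. \tag{18}$$
Choose $\nu_0\in\{0,e_j\}$ so that $N+1-|\nu_0|$ is even. For $\nu=\nu_0$, the trigonometric factor in (14) is $\pm\cos(\sqrt k\,\omega^i)$ for $M^i$, and $\pm\sin(\sqrt k\,\omega^0)$ for $M^0$.

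Take an integer $h$ for which Lemma 5 applies to all four moments in (18). If $\lambda_j$ is nonreal, take $h$ unbalanced, so that $u_j\ne u_{\bar j}$. By (R2), $\eta^0_j$ does not vanish at $v$. Hence $\omega^0\ne0$, and likewise $\hat\omega^0\ne0$.

There are $\epsilon>0$ and a sequence of multiples of $4$ along which each of the four trigonometric factors has modulus at least $\epsilon e^{\sqrt k|\mathrm{Im}\,\omega|}$, with its own $\omega$. For nonreal $\omega$, this holds for all large $k$. The product of the factors with real $\omega$ is a nonzero almost periodic function of $\sqrt k$. Since the gaps between successive values of $\sqrt k$ tend to zero, this product stays away from zero along a subsequence.

Along that sequence, (14) gives
$$\frac{M^i(kh+\nu_0+e_j+e_l)}{k\,M^i(kh+\nu_0)}\longrightarrow-\mu^i_j\mu^i_l,$$
and similarly for the other three moments. So (18) implies
$$\mu^i_j\mu^i_l\,\hat\mu^0_j\hat\mu^0_l=\mu^0_j\mu^0_l\,\hat\mu^i_j\hat\mu^i_l. \tag{19}$$

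Both sides are analytic and homogeneous of degree two in $h$. They agree on a dense set of rays in an open cone, and hence on all of $(0,\infty)^{\mathcal I}$. Let $h\to e_j$. By (13), $u\to e_j$, so $\mu_l^i\to G^i_{jl}/\rho_j$ and $\mu^i_j\mu^i_l\to G^i_{jl}$. Thus (19) becomes $G^i_{jl}\hat G^0_{jl}=G^0_{jl}\hat G^i_{jl}$. By (5) and $\hat\lambda=\lambda$,
$$\frac{\kappa_{ji}\kappa_{li}}{G_{jl}}=\frac{\hat\kappa_{ji}\hat\kappa_{li}}{\hat G_{jl}}\quad\text{for all }i,j,l. \tag{20}$$

*Step 2: the disturbance up to signs.* Rescale the modes so that $\kappa_{j1}=\hat\kappa_{j1}=1$ for all $j$. Then (20) with $i=1$ gives $\hat G=G$. The other cases give $\hat\kappa_j=\Delta\kappa_j$, where $\Delta$ is diagonal with entries $\Delta_i=\pm1$ and $\Delta_1=1$.

The $\ell_j$ form a basis, so the $\kappa_j$ span $\mathbb C^n$. Hence (4) gives $\hat\Sigma=\Delta\Sigma\Delta$. It follows that $\hat b_j=\Delta b_j$, and (11) gives $\hat B_l=\Delta B_l\Delta$.

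*Step 3: the signs.* Fix any $j$, and take $h=\mathbf 1$ and $\nu=\nu_0$. Since $\hat G^i=G^i$, we may use the same $\rho$, $u$ and $\mu$ in both models. The coefficients of $\hat\zeta^i$ are those of $\zeta^i$, each multiplied by the sign of the agent to which the entry belongs. For $i\ge1$, the vector $Z^i$ has $p+1$ entries from agent $i$ and $p$ entries from every other agent. Therefore
$$\prod_r\hat y^i_r(u)=\Delta_i(\det\Delta)^p\prod_ry^i_r(u).$$

All $\omega^i$ and $\hat\omega^i$ are real. By almost periodicity, there is a sequence of multiples of $4$ along which all $\cos(\sqrt k\,\omega^i)$ and $\cos(\sqrt k\,\hat\omega^i)$ tend to one. Along it, (7) and (14) give
$$t_{kh+\nu_0}=\frac{\Gamma^i_k}{\hat\Gamma^i_k}\,\Delta_i(\det\Delta)^p\,(1+o(1)),\qquad 1\le i\le n.$$
The left side does not depend on $i$, and $\Gamma_k^i/\hat\Gamma_k^i>0$. So all $\Delta_i$ are equal, and $\Delta=I$. $\square$

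***Proof of Lemma 4:***

Suppose $\tau\ne\hat\tau$. After exchanging the models if necessary, there are $s^*$ and $i$ with $\hat\tau_i(s^*)-\tau_i(s^*)=2\delta>0$.

For a path $\mathbf s=(s_0,\dots,s_T)$, let $O(\mathbf s)\subset\mathbb R^{nT}$ be the orthant of disturbances $(d_1,\dots,d_T)$ that generate it from $s_0$ under $\tau$. Define $\hat O(\mathbf s)$ for $\hat\tau$, and $\bar O(\mathbf s)$ for $(\tau+\hat\tau)/2$. Then $(O+\hat O)/2\subset\bar O$.

Call a time $t$ *marked* if
$$s_{t-1}=s^*,\qquad \tau_i(s^*)<d_{t,i}<\tau_i(s^*)+\delta.$$
In the stationary first model, a given time is marked with some probability $2\epsilon>0$, because $W_t$ has a positive density. Let $O'(\mathbf s)$ be the part of $O(\mathbf s)$ with at least $\epsilon T$ marked times. Let $p'(\mathbf s)$ be the probability in that model of observing $\mathbf s$ with at least $\epsilon T$ marked times. By ergodicity, $\sum_{\mathbf s}p'(\mathbf s)\to1$.

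Let $\mathcal N_T$ be the law of $(D_1,\dots,D_T)$, which is common to both models. Since the observation laws agree,
$$p'(\mathbf s)\le\mathcal N_T(O'(\mathbf s)),\qquad p'(\mathbf s)\le P_{\hat\theta}(\mathbf s)\le\mathcal N_T(\hat O(\mathbf s)). \tag{21}$$

At a marked time $s_{t,i}=1$, so every $\hat d\in\hat O(\mathbf s)$ has $\hat d_{t,i}>\hat\tau_i(s^*)$. Thus $\|d-\hat d\|^2\ge\epsilon\delta^2T$ for $d\in O'$ and $\hat d\in\hat O$. The disturbance has bounded spectral density, so the covariance of $\mathcal N_T$ is at most $C_0I$ for all $T$. Its density $\varphi$ therefore satisfies, for these $d$ and $\hat d$,
$$\varphi\Big(\frac{d+\hat d}2\Big)\ge e^{\epsilon'T}\sqrt{\varphi(d)\varphi(\hat d)},\qquad \epsilon'=\frac{\epsilon\delta^2}{8C_0}.$$

The Prékopa–Leindler inequality [21] states that nonnegative integrable functions with $f_0((x+y)/2)\ge\sqrt{f_1(x)f_2(y)}$ for all $x,y$ satisfy $\int f_0\ge(\int f_1\int f_2)^{1/2}$. Apply it to the restrictions of $\varphi$ to $\bar O$, $O'$ and $\hat O$. With (21), this gives
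$$\mathcal N_T(\bar O(\mathbf s))\ge e^{\epsilon'T}p'(\mathbf s).$$
For each $s_0$, the sets $\bar O(\mathbf s)$ partition $\mathbb R^{nT}$. Summing over all paths yields $2^n\ge e^{\epsilon'T}(1-o(1))$, which is impossible. Hence $\tau=\hat\tau$, and $(A,c)=(\hat A,\hat c)$. $\square$

***Proof of Theorems 3 and 4:***

Lemmas 2, 3 and 4 prove Theorem 3(i).

Fix a structure $\mathcal M$ of dimension $d$. Let $d'$ be the largest rank attained on $\Theta_{\mathcal M}$ by the Jacobian of finitely many word probabilities. Near a point where $d'$ words attain this rank, complete their probabilities to a coordinate system. By maximality of $d'$, no word probability depends on the remaining coordinates. If $d'<d$, Theorem 2 and Fubini's theorem give two distinct regular parameters with the same law, contradicting (i).

So there is a map $F:\Theta_{\mathcal M}\to\mathbb R^d$, made of $d$ word probabilities, whose Jacobian determinant is not identically zero. By analyticity and connectedness, $F$ is a local diffeomorphism almost everywhere. In particular, preimages of null sets under $F$ are null.

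The same $d$ words define an analytic map on each structure of dimension at most $d$. The nonregular parameters are null in such a structure, so their image is null in $\mathbb R^d$. Hence, for almost every $\theta\in\Theta_{\mathcal M}$, the parameter $\theta$ is regular and $F(\theta)$ lies in none of these images. Any parameter of those structures with law $P_\theta$ is then regular, and it equals $\theta$ by (i). This proves Theorem 3(ii).

Since $J(\theta)=0$ exactly when $P_\theta=P_{\theta^*}$, the first assertion of Theorem 4 follows. The second holds wherever $F$ is a local diffeomorphism, because $\|F(\theta)-F(\theta^*)\|\le CJ(\theta)$. $\square$

***Proof of Theorem 5:***

By Theorem 1, a nonstationary initial output changes $\pi_t$ by $O(1/t)$ a.s. So we may assume stationarity. By Theorem 1(i), the empirical frequency of a word of length $l$ has mean square error at most $Cl^2/t$. There are $2^{nl}$ such words, so
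$$E\|\pi_t-\pi(\theta^*)\|^2\le\frac Ct\sum_{l\ge1}l^22^{-nl}=O(1/t). \tag{22}$$
Chebyshev's inequality and the Borel–Cantelli lemma give $\|\pi_{m^4}-\pi(\theta^*)\|\le1/m$ for all large $m$, a.s. The increments in (8) are $O(1/t)$. Hence $\|\pi_t-\pi(\theta^*)\|=O(t^{-1/4})$ a.s., and $\mathcal M^*$ eventually satisfies (9).

Almost every $\theta^*$ has nonzero weights on all edges of $\mathcal M^*$, and so belongs to no other structure of dimension at most $d_{\mathcal M^*}$. By Theorem 4 and compactness, $J$ is bounded away from zero on $\mathcal K_{\mathcal M}$ for each such listed structure. These structures eventually fail (9), so $\mathcal M_t=\mathcal M^*$ for all large $t$.

From then on, $J(\theta_t)\le2\|\pi_t-\pi(\theta^*)\|$. Compactness and Theorem 4 give $\theta_t\to\theta^*$. The local bound in Theorem 4, together with (22), gives the rate. $\square$

## REFERENCES

[1] Y. Xing, X. He, H. Fang, and K. H. Johansson, "Network weight estimation for binary-valued observation models," arXiv:1903.07350, 2019.

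[2] Y. Xing, X. He, H. Fang, and K. H. Johansson, "Recursive network estimation from binary-valued observation data," arXiv:1912.02245, 2019.

[3] J. J. Heckman, "Heterogeneity and state dependence," in *Studies in Labor Markets*. University of Chicago Press, 1981.

[4] J. E. Kulkarni and L. Paninski, "Common-input models for multiple neural spike-train data," *Network: Computation in Neural Systems*, vol. 18, 2007.

[5] L. Y. Wang, G. G. Yin, J.-F. Zhang, and Y. Zhao, *System Identification with Quantized Observations*. Springer, 2010.

[6] D. Marelli, K. You, and M. Fu, "Identification of ARMA models using intermittent and quantized output observations," *Automatica*, vol. 49, 2013.

[7] Q. Song, "Recursive identification of systems with binary-valued outputs and with ARMA noises," *Automatica*, vol. 93, 2018.

[8] R. M. de Jong and T. Woutersen, "Dynamic time series binary choice," *Econometric Theory*, vol. 27, 2011.

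[9] S. Khan, M. Ponomareva, and E. Tamer, "Identification of dynamic binary response models," *Journal of Econometrics*, vol. 237, 2023.

[10] J. H. Van Vleck and D. Middleton, "The spectrum of clipped noise," *Proceedings of the IEEE*, vol. 54, 1966.

[11] E. Slud, "Clipped Gaussian processes are never M-step Markov," *Journal of Multivariate Analysis*, vol. 29, 1989.

[12] P. Geiger, K. Zhang, M. Gong, D. Janzing, and B. Schölkopf, "Causal inference by identification of vector autoregressive processes with hidden components," arXiv:1411.3972, 2014.

[13] J. Jung and K. Lee, "Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes," arXiv:2610.19428, 2026.

[14] D. Ruelle, "Resonances of chaotic dynamical systems," *Physical Review Letters*, vol. 56, 1986.

[15] E. Hille and J. D. Tamarkin, "On the characteristic values of linear integral equations," *Acta Mathematica*, vol. 57, 1931.

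[16] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[17] B. Maurey, "Some deviation inequalities," *Geometric and Functional Analysis*, vol. 1, 1991.

[18] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[19] B. Simon, *Trace Ideals and Their Applications*, 2nd ed. American Mathematical Society, 2005.

[20] J. G. Propp and D. B. Wilson, "Exact sampling with coupled Markov chains and applications to statistical mechanics," *Random Structures and Algorithms*, vol. 9, 1996.

[21] R. J. Gardner, "The Brunn–Minkowski inequality," *Bulletin of the American Mathematical Society*, vol. 39, 2002.
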